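# DISTILLING SETS INTO SCORES HAS AN EXACT PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory selector keeps $B$ of $n$ items and is rewarded for the set it keeps. It has been proposed to observe value on sets during training and distill it into a few scores, ideally one per item. We determine exactly how much value survives when the scores must be learned. Fix $1\le k<B$ and allow between $n^k$ and $n^{k+1-\delta}$ scores. For monotone submodular value, the best worst-case ratio from regression onto any label tends to $k/B$, which the raw values of $k$-sets already achieve. The best ratio from any convex loss tends to $1-\frac mB(1-\frac1m)^m$, where $m=B-k+1$. For XOS, subadditive and general monotone value, labels and losses share the limits $k/B$, $1/\lceil B/k\rceil$ and $0$. These limits hold even when the loss reads the entire value function and the decoder is arbitrary. For every monotone class closed under copying items, one item-wise loss is optimal among all convex losses with $n^{2-\delta}$ outputs, provided its items are sampled. With plain top-$B$ decoding, every convex loss has the largest possible set regret, already on two-hop questions.

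## 1 INTRODUCTION

An agent with limited context must choose a few items from a large pool, and the items may duplicate or complete one another. Anonymous (2027) shows that add-one and delete-one effects do not identify the best choice. That paper proposes to search over subsets offline, label each item by its frequency $p^\star$ among the optimal sets, and deploy a top-$B$ ranking. Read off directly, this label is nearly optimal on their data. Yet in their matched test on enumerable pools, a scorer trained on it did no better than one trained on singleton signals. They leave learnability as an empirical question.

A learner does not know the value function of a new instance. It knows features, which leave a distribution over value functions, and training averages over that distribution. So it matters what survives the averaging. Would a better label succeed, or a better loss, or a score for every pair of items? We answer these questions in the worst case, for all labels and all convex losses.

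**The price is an exact staircase.** For each of four standard classes of value, we find the optimal ratio at every non-integer exponent $1<\log_n d<B$ of the number $d$ of scores (Theorem 1). The ratio changes only at integer exponents, and it stays below one until $d=n^{B-o(1)}$.

**Set-derived labels do no better than raw values.** For submodular value, no per-item label improves on the ratio $1/B$ of the add-one signal. A convex loss with the same $n$ outputs achieves more than $1-1/e$. To match it, a label needs dimension $n^{0.63B-o(1)}$.

**One item-wise loss is optimal for every class.** Below $n^{2-\delta}$ outputs, the achievable guarantees are exactly those permitted by the correlation gap of the class (Theorem 4). This includes classes with complementary items.

**Item-wise deployment needs sampling.** No convex loss with top-$B$ decoding improves on $1/B$ for submodular value or has any nontrivial guarantee for two-hop value (Theorem 5).

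The schemes attaining these limits are assembled from classical ideas. Our contribution is the proof that nothing does better. It has two ingredients: a lemma that hides a planted set from $n^{k+1-\delta}$ exact expectations, and a submodular function with so many optimal sets that they support a $k$-wise independent law.

## 2 PROBLEM AND DEFINITIONS

Fix a budget $B\ge2$. A *value function* is a monotone set function with values in $[0,1]$ and $V(\varnothing)=0$. We use the nested classes of submodular, XOS, subadditive and all value functions (Lehmann et al., 2006). An XOS function is a maximum of nonnegative additive functions. A *two-hop* function is specified by disjoint sets $A_1,A_2$. It equals $1$ on sets meeting both and $0$ otherwise.

For a value function $f$ on a finite set $\Sigma$ of *types* and a vector $x\in\Sigma^n$, put
$$f_x(S)=f(\{x_i:i\in S\}),\qquad S\subseteq[n].$$
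A class is *copy-closed* if it contains every $f_x$ whenever it contains $f$. All five classes above are copy-closed.

Let $p$ be a finitely supported law on value functions over $[n]$, with $n\ge B$. It represents the conditional law given the learner's features. Write $V_p(S)=\mathbb E_pV(S)$ and $\mathrm{OPT}(p)=\max_{|S|\le B}V_p(S)$, and extend $V_p$ linearly to random sets.

**Definition 1 (Scheme).** *A* scheme *of dimension $d$ consists of a nonempty convex set $U\subseteq\mathbb R^d$, a convex loss $L(\cdot,V):U\to[0,\infty)$ for each $V$, and a decoder $\psi$ mapping each $u\in U$ to a random set of size at most $B$. It is a* label scheme *if $U=\mathbb R^d$ and $L(u,V)=\|u-\phi(V)\|^2$ for some map $\phi$.*

The dependence on $V$ is unrestricted, and the decoder need not be continuous or efficient. Our bounds for label schemes use only that the fitted prediction is the mean label, so they also cover cross-entropy fitting.

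**Definition 2 (Guarantee).** *Write $L_p(u)=\mathbb E_pL(u,V)$. For $\alpha\in[0,1]$ and $\beta\ge0$, a scheme has* guarantee $(\alpha,\beta)$ *on a class if, for every $p$ on that class and every sequence with $L_p(u_j)\to\inf_UL_p$,*
$$\liminf_j V_p(\psi(u_j))\ \ge\ \alpha\,\mathrm{OPT}(p)-\beta .$$
*Its* ratio *is the largest $\alpha$ with $\beta=0$. Its* set regret *is the smallest $\beta$ with $\alpha=1$.*

Guarantee $(1,0)$ is the usual notion of calibration (Ramaswamy & Agarwal, 2016).

**Example 1 (An exact label with an uninformative mean).** Take $n=4$ and $B=2$, and let $V(S)=1$ exactly when $S$ contains a given supporting pair. The label $p^\star$ is the indicator of that pair, so ranking by it is optimal for every $V$. Now let the pair be uniform on $\{12,34\}$ in one world and on $\{13,24\}$ in another, using the pairings from Theorem 7 of Anonymous (2027). Both worlds have mean label $(\frac12,\frac12,\frac12,\frac12)$, and they share no optimal set.

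## 3 THE PRICE IS AN EXACT STAIRCASE

For $1\le k<B$ put
$$m=B-k+1,\qquad \rho=1-\frac1m,\qquad \omega_{B,k}=1-\frac mB\,\rho^m .$$

**Theorem 1 (Optimal ratios).** *Fix $1\le k<B$ and $0<\delta\le1$, and let $n^k\le d\le n^{k+1-\delta}$. As $n\to\infty$, the supremum of the ratios of schemes of dimension at most $d$ converges to the entry below. Each entry is achieved in dimension at most $n^k$ for every $n\ge B$.*

| Class of value | Label schemes | All schemes |
|---|---|---|
| Submodular | $k/B$ | $\omega_{B,k}$ |
| XOS | $k/B$ | $k/B$ |
| Subadditive | $1/\lceil B/k\rceil$ | $1/\lceil B/k\rceil$ |
| Monotone | $0$ | $0$ |

For example, take submodular value and $B=3$. Item scores and pair scores give $1/3$ and $2/3$ when fitted to the best labels. They give $19/27$ and $5/6$ under the best convex losses.

*Proof of achievability.* Use the label $(V(S))_{|S|=k}$ and output the $k$-set with the largest score. Let $T$ be an optimal $B$-set for $p$. For XOS value, a uniform $k$-subset of $T$ has expected value at least $\frac kBV(T)$, by comparison with the additive function that attains the maximum at $T$. For subadditive value, cover $T$ by $\lceil B/k\rceil$ sets of size $k$. This gives every entry except $\omega_{B,k}$.

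For that entry we combine the partial enumeration of Nemhauser & Wolsey (1978) with the concave closure of Călinescu et al. (2007). Let $U$ be the simplex of laws on pairs $(Z,i)$, where $Z$ is a $(k-1)$-set and $i\in[n]$. Define
$$V^+(u)=\max\ \mathbb E\,V(Z\cup\{i_1,\dots,i_m\}),$$
where the maximum is over joint laws in which every $(Z,i_j)$ has law $u$. Mixing joint laws shows that $V^+$ is concave. Take the loss $1-G(u,V)$, where
$$G(u,V)=(1-\rho^m)V^+(u)+\rho^m\,\mathbb E_uV(Z).$$
The decoder draws $Z$ and adds $m$ independent draws from $u(\cdot\mid Z)$.

Let $v_t$ be the expected value after $t$ of these draws. Take an optimal $(i_1,\dots,i_m)$ conditionally independent of the draws given $Z$. Each $i_j$ then has expected marginal value $v_{t+1}-v_t$ at step $t$. Monotonicity and submodularity give $V^+(u)\le v_t+m(v_{t+1}-v_t)$. Hence $V^+(u)-v_m\le\rho^m(V^+(u)-v_0)$, which says $v_m\ge G(u,V)$.

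Finally, let $u_T$ choose $Z$ uniformly inside $T$ and $i$ uniformly in $T\setminus Z$. Then $V^+(u_T)\ge V(T)$ and $\mathbb EV(Z)\ge\frac{k-1}BV(T)$, so $G(u_T,V)\ge\omega_{B,k}V(T)$. Therefore, for every $u$,
$$V_p(\psi(u))\ \ge\ \omega_{B,k}\,\mathrm{OPT}(p)-\big(L_p(u)-\inf L_p\big).\qquad\square$$

Sections 4–6 prove that no scheme exceeds the table. Since label schemes are schemes, it suffices to treat the upper-left entry and the right column.

## 4 FEW EXPECTATIONS CANNOT LOCATE A PLANTED SET

Consider $M$ *slots*, where slot $a$ has a law $\mu_a$ with finite support $\Sigma_a$. Split $[n]$ into $M$ groups of size at least $n_0=\lfloor n/M\rfloor$. Let $\mu$ be the product law under which the coordinates in group $a$ have law $\mu_a$, and let $\mathcal X$ be its support.

A *placement* $I$ picks one coordinate from each group. For a law $\nu$ on $\prod_a\Sigma_a$, the *planted law* $\mu^{I,\nu}$ draws $x_I$ from $\nu$ and the other coordinates independently as in $\mu$.

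**Lemma 1 (Exact hiding).** *Fix $1\le k<M$, the laws $\mu_a$, and $\delta,\varepsilon>0$. Let $\nu_1,\dots,\nu_R$ be laws on $\prod_a\Sigma_a$ with the same marginal on every $k$ slots. For all sufficiently large $n$ and every map $\phi:\mathcal X\to\mathbb R^d$ with $d\le n^{k+1-\delta}+1$, at least half of the placements $I$ admit laws $q_1,\dots,q_R$ on $\mathcal X$ such that:*

1. *$\mathbb E_{q_r}\phi$ is the same for all $r$;*
2. *$q_r$ is within total variation distance $\varepsilon$ of $\mu^{I,\nu_r}$;*
3. *$q_1=\mu$ if $\nu_1=\mu_1\otimes\cdots\otimes\mu_M$.*

*Proof sketch.* The differences between planted densities are orthogonal for placements sharing at most $k$ coordinates. A space of dimension $d\ll n^{k+1}$ is therefore nearly orthogonal to most of them. Truncation and hypercontractivity turn this $L^2$ statement into an $L^1$ statement. By duality, a uniformly small change to each density then makes the means agree. The full proof is in Appendix A. □

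The exact agreement in item 1 is what lets us treat arbitrary decoders and labels of unlimited range and precision.

## 5 SET-DERIVED LABELS DO NO BETTER THAN RAW VALUES

*Proof of the upper-left entry of Theorem 1.* Fix $0<\varepsilon<\frac12$ and an integer $R$. Take $M=RB$ slots, partitioned into $B$-sets $T_1,\dots,T_R$. Let $\mathbb F$ be a finite field with more than $\max(M,2/\varepsilon)$ elements, and choose distinct $\tau_1,\dots,\tau_M\in\mathbb F$.

The types are the vectors of $\mathbb F^B$, and $f$ is rank divided by $B$, which is submodular. Each $\mu_a$ is zero with probability $1-\varepsilon/B$ and uniform otherwise. To draw from $\nu_r$, choose a uniform polynomial $P$ of degree less than $k$ with coefficients in $\mathbb F^B$. Put $P(\tau_a)$ in each slot $a\notin T_r$, and put independent uniform vectors in $T_r$. Under every $\nu_r$, any $k$ slots are independent and uniform.

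Apply Lemma 1 to $x\mapsto\phi(f_x)$ and identify the slots with a placement that it provides. The laws $q_r$ share one mean label. That point minimizes the loss for every $q_r$, and it is decoded to a random set $S$ whose law does not depend on $r$.

Under the $r$th planted law, $T_r$ has full rank with probability at least $1-1/(|\mathbb F|-1)\ge1-\varepsilon$. So $\mathrm{OPT}(q_r)\ge1-2\varepsilon$. The other slots lie in the span of the $k$ coefficients of $P$. Each item outside the placement is nonzero with probability at most $\varepsilon/B$. Hence a fixed set $S$ of size at most $B$ has expected rank at most $k+|S\cap T_r|+\varepsilon$. Averaging over $r$, some $q_r$ gives the decoded set value at most $k/B+1/R+2\varepsilon$. Let $\varepsilon\to0$ and $R\to\infty$. □

With complementary items, labels can lose all of the value.

**Theorem 2 (Labels fail on two hops).** *Fix $\delta,\varepsilon>0$. For large $n$, every label scheme of dimension at most $n^{2-\delta}$ has a law on two-hop functions under which some fixed pair has value at least $1-\varepsilon$, while the set decoded from the mean label has value at most $3\varepsilon$.*

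*Proof.* Use types $\{1,2,\bot\}$, with $f=1$ on sets containing both $1$ and $2$. Take $M=R\ge B/\varepsilon$ slots, and let $\mu_a$ have full support and give $\bot$ probability $1-\varepsilon/B$. Under $\nu_r$, slot $r$ gets a uniform type in $\{1,2\}$ and all other slots get the other type. The one-slot marginals agree, so Lemma 1 applies with $k=1$.

Under the planted law, slot $r$ and any other slot form a pair of value $1$. A set of size at most $B$ that misses slot $r$ has value at most $\varepsilon$. For some $r$, the decoded set contains slot $r$ with probability at most $B/R\le\varepsilon$. Passing to $q_r$ changes values by at most $\varepsilon$. □

## 6 NO CONVEX LOSS BEATS PARTIAL ENUMERATION

At any one distribution, a convex loss behaves like a label. The next lemma is a form of the subgradient argument of Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021).

**Lemma 2 (Linearization).** *Let $\mu$ have full support on a finite set $\mathcal X$, and let $L_x:U\to[0,\infty)$ be convex for each $x$, with $U\subseteq\mathbb R^d$. There is a map $\phi:\mathcal X\to\mathbb R^{d+1}$ such that, whenever $\mathbb E_q\phi=\mathbb E_\mu\phi$, every minimizing sequence of $\mathbb E_\mu L_x$ is a minimizing sequence of $\mathbb E_qL_x$.*

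*Proof.* Let $L^*=\inf\mathbb E_\mu L_x$. If the domains of finitely many proper convex functions have a common relative interior point, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Apply this at $0$ to the functions $\mu(x)L_x$, all with domain $U$. It gives affine functions $a_x\le L_x$ on $U$ with $\mathbb E_\mu a_x\equiv L^*$. Let $\phi(x)$ list the coefficients of $a_x$.

If $\mathbb E_q\phi=\mathbb E_\mu\phi$, then $\mathbb E_qL_x\ge\mathbb E_qa_x\equiv L^*$. Along a minimizing sequence for $\mu$, each nonnegative difference $L_x(u_j)-a_x(u_j)$ tends to zero. So $\mathbb E_qL_x(u_j)\to L^*$. □

Here $\phi$ depends on $\mu$, so $\mu$ must itself be one of the indistinguishable laws. This is why the argument of Section 5 does not apply to general losses.

**Definition 3 ($k$-wise gap).** *A* $k$-wise gap *consists of a value function $f$ on $\Sigma$, laws $\mu_1,\dots,\mu_B$ on $\Sigma$, and a law $\nu$ on $\Sigma^B$ with these marginals under which any $k$ coordinates are independent. Its* high value *is $H=\mathbb E_\nu f(\{X_1,\dots,X_B\})$. Its* low value *$\Lambda$ is the maximum, over $a_1,\dots,a_B\in[B]$, of $\mathbb Ef(\{Y_1,\dots,Y_B\})$ for independent $Y_j\sim\mu_{a_j}$.*

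**Proposition 1 (Gaps bound every scheme).** *Let $1\le k<B$, and let a copy-closed class contain a $k$-wise gap with values $H$ and $\Lambda$. If for infinitely many $n$ some scheme of dimension at most $n^{k+1-\delta}$ has guarantee $(\alpha,\beta)$, then $\Lambda\ge\alpha H-\beta$.*

*Proof.* Use $M=B$ slots and the losses $L_x=L(\cdot,f_x)$. Choose a minimizing sequence $u_j$ for $\mu$ along which the law of $\psi(u_j)$ converges to some $\pi$. Apply Lemma 1 to the map from Lemma 2, with $\nu_1=\bigotimes_a\mu_a$ and $\nu_2=\nu$.

A set drawn from $\pi$ meets a uniform placement with probability at most $B/n_0$. So it meets one of the placements $I$ provided by Lemma 1 with probability at most $2B/n_0$. Fix that placement. Since $q_1=\mu$, the sequence $u_j$ is also minimizing for $q_2$.

Under $q_2$, the set $I$ has value at least $H-\varepsilon$. Every set of size at most $B$ that avoids $I$ has value at most $\Lambda+\varepsilon$. The guarantee gives
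$$\alpha(H-\varepsilon)-\beta\le\Lambda+\varepsilon+2B/n_0 .$$
Let $n\to\infty$ and then $\varepsilon\to0$. □

**Theorem 3 (Extremal gaps).** *Let $1\le k<B$ and $\varepsilon>0$. Each class in Theorem 1 contains a $k$-wise gap with $H\ge1-\varepsilon$ and $\Lambda\le r+2\varepsilon$, where $r$ is its entry in the right column.*

*Proof sketch.* We choose a random family of $B$-sets that is dense enough to support a $k$-wise independent law, yet sparse on every small subfamily. Its members get value $1$. In the submodular case a typical set must keep value near $\omega_{B,k}$, so value has to rise near each member. The members overlap, and simply adding these rises can break submodularity. We instead combine them through a chain of $B-k$ counters, in which a pair of new items can interact at one level only if both already act at all lower levels. The full construction and proof are in Appendix B. □

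Proposition 1 and Theorem 3 give the right column. This completes the proof of Theorem 1.

**Interpretation.** Nemhauser & Wolsey (1978) proved that $\omega_{B,k}$ is optimal for algorithms making $O(n^k)$ value queries. Their hard function conceals one good set, which a loss that reads the whole function would see at once. In our construction each sampled function has a constant fraction of all $B$-sets as optima, and the learner cannot tell which one recurs across samples.

The proof of Proposition 1 also covers any deterministic procedure that adaptively requests $n^{k+1-\delta}$ exact expectations of arbitrary functions of $V$. Take $\phi$ to be the list of its requests under $\mu$. In this range, arbitrary statistics are no more useful than value queries.

## 7 ITEM-WISE DEPLOYMENT NEEDS SAMPLING

For a law $u$ on items, let $V^{\mathrm{ind}}(u)$ be the expected value of $B$ independent draws from $u$. Let $V^+(u)$ be the largest expected value of $B$ arbitrarily coupled draws from $u$, as in Section 3 with $k=1$.

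The *sampling scheme* predicts $u$ in the simplex on $[n]$, uses the loss $1-V^+(u)$, and outputs $B$ independent draws. It can be deployed by adding independent Gumbel noise to the scores $\log u_i$ and keeping the top $B$. That rule samples without replacement (Kool et al., 2019), which can only help for monotone value.

**Theorem 4 (One optimal item-wise scheme).** *For a copy-closed class, a pair $(\alpha,\beta)$ and $0<\delta\le1$, the following are equivalent.*

1. *$f^{\mathrm{ind}}(u)\ge\alpha f^+(u)-\beta$ for every $f$ in the class and every $u$.*
2. *The sampling scheme has guarantee $(\alpha,\beta)$ for every $n$.*
3. *For infinitely many $n$, some scheme of dimension at most $n^{2-\delta}$ has guarantee $(\alpha,\beta)$.*

*Proof.* The uniform law on an optimal set shows that $\max_u\mathbb E_pV^+(u)\ge\mathrm{OPT}(p)$. Averaging item 1 over $p$ therefore gives item 2. Item 2 implies item 3 because the sampling scheme has dimension $n$. Finally, an optimal coupling for $f^+(u)$ is a $1$-wise gap with every $\mu_a=u$, high value $f^+(u)$ and low value $f^{\mathrm{ind}}(u)$. So item 3 implies item 1 by Proposition 1. □

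**Corollary 1 (Two-hop regret).** *For $n\le d\le n^{2-\delta}$, the least set regret on two-hop functions tends to $2(1-1/B)^B-(1-2/B)^B$.*

*Proof.* By Theorem 4, the limit is the supremum of $f^+(u)-f^{\mathrm{ind}}(u)$. Put $t=\min(u(A_1),u(A_2),1/B)$. Then $f^+(u)\le Bt$ and $f^{\mathrm{ind}}(u)\ge1-2(1-t)^B+(1-2t)^B$.

The difference of these bounds has derivative $B(1-2b)$, where $b=(1-t)^{B-1}-(1-2t)^{B-1}$. For two disjoint sets of mass $t$, the number $b$ is the probability that $B-1$ draws miss the first and hit the second. By symmetry $b\le\frac12$. So the difference is largest at $t=1/B$, and both bounds are attained when $u(A_1)=u(A_2)=1/B$. □

This regret is $\frac12$ at $B=2$ and about $0.60$ for large $B$. Labels have regret tending to $1$ by Theorem 2. Removing the noise from the decoder is just as costly.

**Theorem 5 (Plain ranking fails).** *Let $n\ge B^2$. Consider a scheme with a continuous convex loss on $\mathbb R^n$ or on the simplex, whose decoder keeps $B$ highest-scoring items under any tie-breaking rule. Its set regret on two-hop functions is $1$, and its ratio on submodular functions is at most $1/B$.*

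*Proof sketch.* Form disjoint groups of $B$ items. A fixed-point argument gives a law under which the useful items of each group are among its lowest-scoring ones. After an arbitrarily small perturbation, one whole group outranks the useful items of all the others. The full proof is in Appendix C. □

Continuity is automatic on $\mathbb R^n$. The theorem covers pairwise logistic ranking losses built from any set-derived target, including the loss used by Anonymous (2027).

## 8 RELATED WORK

Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension of exactly calibrated convex losses. Zhang (2026) proves an exponential bound for the Jaccard measure, gives polynomial-dimensional approximate surrogates, and asks for matching approximate lower bounds for that measure. Approximate or partial consistency has also been studied for quadratic surrogates (Struminsky et al., 2018) and for the mode (Nueve et al., 2024). Calauzènes et al. (2012) rule out exact calibration with a sorting decoder for several ranking metrics, and Theorem 5 is an approximate counterpart for set selection. Statistical-query bounds limit convex relaxations under quantitative assumptions on their range and gap (Feldman et al., 2017; 2018). Our bounds need no such assumptions and determine both the ratio and the exponent.

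The constants $\omega_{B,k}$ are due to Nemhauser & Wolsey (1978). The comparison of coupled and independent draws is the correlation gap (Călinescu et al., 2007; Agrawal et al., 2012). Concave relaxations with objective-independent rounding appear in Feige et al. (2016) and, for stochastic coverage, in Karimi et al. (2017). Ramachandra (2026) compares arbitrary laws with pairwise independent ones, whereas Theorem 3 compares $k$-wise independent laws with fully independent ones.

The orthogonality in Lemma 1 is familiar from pattern matrices (Sherstov, 2011) and planted constraint satisfaction (Feldman et al., 2018). Using higher moments to obtain rigidity below $L^2$ appears in Malykhin (2024). The counters in Appendix B adapt the predimension of Hrushovski (1993), and Balcan & Harvey (2018) use related expansion conditions to give many sets low rank. The deletion argument follows Erdős & Tetali (1990) and Krivelevich (1995).

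## 9 CONCLUSION

Observing value on sets does not make it learnable through a few scores. In each class of Theorem 1, the best label is simply the list of values of small sets. With one score per item, an optimal scheme places the set in the loss and samples at deployment, and its price is the correlation gap.

These are worst-case results about population loss, for a scheme fixed before the distribution is chosen. The dimension bounds hold for fixed $B$ and very large $n$, so they do not predict performance on small pools or on a given benchmark. Better guarantees require a nonconvex objective, more outputs, or assumptions on the distribution of value.

## A PROOF OF THE HIDING LEMMA

Norms and inner products are taken under $\mu$. Implied constants depend only on the fixed data, and never on $\phi$. Assume $\varepsilon<1$ and $\delta\le1$.

Let $\ell_r$ be the density of $\nu_r$ with respect to $\bigotimes_a\mu_a$. Let $\ell_{\max}$ be the largest value of any $\ell_r$, and put $\eta=\varepsilon/(\ell_{\max}+3)$. Let $W$ be the span of the constant function and the coordinates of $\phi$. Its dimension is $d'=O(n^{k+1-\delta})$.

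**Step 1: truncation.** By Auerbach's lemma, $W$ has a basis $h_1,\dots,h_{d'}$ with $\|h_j\|_1=1$ in which every coefficient of any $h\in W$ has magnitude at most $\|h\|_1$. Let $E$ be the event $\sum_j|h_j|\le d'/\eta$. Then $\mu(E^c)\le\eta$ by Markov's inequality, and $\|h1_E\|_\infty\le(d'/\eta)\|h\|_1$ on $W$. Put $s=\ln n$ and let $s'$ be its conjugate exponent. Interpolation gives
$$\|h1_E\|_{s'}\le(d'/\eta)^{1/s}\|h\|_1=O(\|h\|_1),\qquad h\in W.\tag{1}$$

**Step 2: orthogonality.** Fix $r$ and put $z_I(x)=\ell_r(x_I)-\ell_1(x_I)$. Because the $k$-slot marginals agree, $z_I$ has conditional mean zero given any $k$ of its coordinates. Thus $\langle z_I,z_{I'}\rangle=0$ unless $I$ and $I'$ agree in at least $k+1$ slots.

For each $I$, at most a fraction $2^Mn_0^{-k-1}$ of the placements $I'$ agree with it in that many slots. The largest eigenvalue of the Gram matrix of the $z_I$ is at most its largest absolute row sum. So for every function $h$ and uniform $I$,
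$$\mathbb E_I\langle z_I,h\rangle^2\le O(n^{-k-1})\,\|h\|_2^2.\tag{2}$$

**Step 3: from $L^2$ to $L^1$.** Let $\mathcal P$ be the span of the functions depending on at most $M$ coordinates, and let $\Pi$ be the orthogonal projection onto it. Put $W'=\{\Pi(h1_E):h\in W\}$, and let $y_I$ be the orthogonal projection of $z_I$ onto $W'$.

Summing (2) over an orthonormal basis of $W'$ gives $\mathbb E_I\|y_I\|_2^2=O(n^{-\delta})$. By Markov's inequality, at least half of the placements satisfy $\|y_I\|_2=O(n^{-\delta/2})$ for all $r$ simultaneously. Fix such a placement.

On a product space whose single-coordinate atoms have mass at least $\lambda$, every $y\in\mathcal P$ satisfies $\|y\|_s\le(s/\lambda)^{M/2}\|y\|_2$ for $s>2$ (O'Donnell, 2014, Theorem 10.21). Since $z_I$ and $y_I$ lie in $\mathcal P$, for $h\in W$ we have
$$\langle z_I,h1_E\rangle=\langle z_I,\Pi(h1_E)\rangle=\langle y_I,\Pi(h1_E)\rangle=\langle y_I,h1_E\rangle .$$
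Hölder's inequality and (1) now give, for large $n$,
$$|\langle z_I1_E,h\rangle|\le O\big((\ln n)^{M/2}n^{-\delta/2}\big)\|h\|_1\le\eta\|h\|_1,\qquad h\in W.$$

**Step 4: exact repair.** By the Hahn–Banach theorem, there is a function $e_r$ with $\|e_r\|_\infty\le\eta$ such that $z_I1_E-e_r$ is orthogonal to $W$. Take $e_1=0$ and define
$$Q_r=1_{E^c}+\ell_r(x_I)1_E+\eta-e_r\ \ge0 .$$
Then $Q_r-Q_1$ is orthogonal to $W$. So the measures $Q_r\mu$ have equal mass and give $\phi$ equal integrals. Let $q_r$ be their normalizations, which proves item 1.

We have $\|Q_r-\ell_r(x_I)\|_1\le(\ell_{\max}+3)\eta=\varepsilon$. Normalizing at most doubles this distance, and total variation is half the $L^1$ distance. This proves item 2. If $\ell_1\equiv1$, then $Q_1$ is constant, which proves item 3. □

## B CONSTRUCTION OF THE EXTREMAL GAPS

Write $c=B-k$, so that $m=c+1$. Let $\Sigma$ be the disjoint union of sets $\Sigma_1,\dots,\Sigma_B$ of size $N$, and let $\mu_a$ be uniform on $\Sigma_a$. A *block* is a set with one point in each $\Sigma_a$. For a family $J$ of blocks, $\cup J$ denotes its union.

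### B.1 A locally sparse family supports a $k$-wise independent law

**Lemma 3.** *Fix $0<\eta<\frac12$, an integer $g\ge1$ and $\varepsilon>0$. For large $N$ there is a family $\mathcal H$ of blocks with the following properties.*

1. *Every $J\subseteq\mathcal H$ with $1\le|J|\le g$ has $|\cup J|\ge(c-\eta)|J|+k$.*
2. *Call $S$* free *if $|\cup J\setminus S|\ge(c-2\eta)|J|$ for all $J\subseteq\mathcal H$ with $|J|\le g$. For all $a_1,\dots,a_B$, independent points $Y_j\sim\mu_{a_j}$ form a free set with probability at least $1-\varepsilon$.*
3. *Some $k$-wise independent law $\nu$ with marginals $\mu_a$ has $\nu(\mathcal H)\ge1-\varepsilon$.*

*Proof.* Select each block independently with probability $N^{-(c-\eta)}$. Call a family of between $1$ and $g$ blocks *dense* if it violates the inequality in item 1. Take a maximal collection of selected dense families, no two of which share a block, and delete all their blocks. The remaining family $\mathcal H$ satisfies item 1 by maximality.

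For item 2, fix $S$ with $|S|\le B$. There are $O(N^v)$ families of $j\le g$ blocks with $v$ points outside $S$. The expected number of selected families with $v<(c-2\eta)j$ is therefore $O(N^{-\eta})$. Average over $S$ and apply Markov's inequality to each of the $B^B$ index sequences. Item 2 holds with probability $1-o(1)$.

For item 3, fix a set $Y$ of $k$ points from distinct parts. It lies in $N^c$ blocks. By the Chernoff bound, $(1+o(1))N^\eta$ of them are selected, except with probability $N^{-\omega(1)}$.

There are $O(N^{v-k})$ dense families with $j$ blocks and $v$ points whose union contains $Y$, and density means $v-k<(c-\eta)j$. The expected number of such families that are selected is thus at most a constant $C$. The probability that $s$ of them with no shared blocks are all selected is at most $C^s/s!$. This is $N^{-\omega(1)}$ for $s=\lceil\ln N\rceil$. Outside that event, at most $gs$ blocks through $Y$ are deleted.

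A union bound over $Y$ gives a family $\mathcal H$ satisfying items 1 and 2 in which every $Y$ lies in $(1+o(1))N^\eta$ blocks, uniformly in $Y$. Let $\ell$ be the density of the uniform law on $\mathcal H$ with respect to $\bigotimes_a\mu_a$. Then $\mathbb E[\ell\mid x_A]=1+o(1)$ uniformly, for every $A\subseteq[B]$ with $|A|\le k$. Put
$$e=\sum_{1\le|A|\le k}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E[\ell\mid x_{A'}].$$
This is the part of the Hoeffding decomposition of $\ell$ of degrees $1$ to $k$. Hence $\mathbb E[\ell-e\mid x_A]=1$ for $|A|\le k$. Each inner sum is $o(1)$, so $\|e\|_\infty=o(1)$.

The function $(\ell-e+\|e\|_\infty)/(1+\|e\|_\infty)$ is therefore the density of a $k$-wise independent law with marginals $\mu_a$. It is at least $\ell/(1+\|e\|_\infty)$, so it gives $\mathcal H$ mass $1-o(1)$. □

### B.2 The three larger classes

Apply Lemma 3 with $g=1$ and $\eta=\frac14$. A free set misses at least $c$ points of every $T\in\mathcal H$, so it meets $T$ in at most $k$ points. Put $b(S)=\max_{T\in\mathcal H}|S\cap T|$. The functions
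$$\frac{b(S)}B,\qquad\frac{\lceil b(S)/k\rceil}{\lceil B/k\rceil},\qquad \mathbf 1[b(S)=B]$$
are XOS, subadditive and monotone, respectively. Each equals $1$ on $\mathcal H$. On free sets they are at most $k/B$, $1/\lceil B/k\rceil$ and $0$. Items 2 and 3 of Lemma 3 prove Theorem 3 for these classes.

### B.3 A chain of counters

For the submodular class, assume $\varepsilon<1$ and define
$$D_0(j)=\begin{cases}B-j,&j\le k,\\ m\rho^{\,j-k+1},&j\ge k-1.\end{cases}$$
The two formulas agree at $j=k-1$ and $j=k$. Also $1-D_0(B)/B=\omega_{B,k}$.

Choose $K>B$ with $D_0(K-1)/B\le\varepsilon/2$. Set $\eta=\varepsilon2^{-K}/3$ and $g=2\lceil K/\eta\rceil$, and take $\mathcal H$ from Lemma 3. Put $c_0=c-2\eta$, and $c_t=c-t$ for $1\le t\le c-1$. For $0\le t\le c-1$ and $|S|\le K$, define
$$F_t(J,S)=c_t|J|-|\cup J\setminus S|,\qquad\Gamma_t(S)=\max_{J\subseteq\mathcal H,\ |J|\le g}F_t(J,S).$$

The empty family shows that $\Gamma_t\ge0$. For nonempty $J$ of size at most $g$, item 1 of Lemma 3 gives $F_t(J,S)\le|S|-k-\eta|J|$. Hence $\Gamma_t(S)=0$ when $|S|\le k$. Moreover, every maximizer has at most $g/2$ blocks, so the union of two maximizers is admissible.

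Checking one point at a time, and using $\cup(J\cap J')\subseteq(\cup J)\cap(\cup J')$, gives
$$F_t(J\cup J',S\cup S')+F_t(J\cap J',S\cap S')\ge F_t(J,S)+F_t(J',S').\tag{3}$$

Now fix $S$ with $|S|\le K-2$ and distinct $a,b\notin S$. Write
$$\gamma_t(a)=\Gamma_t(S+a)-\Gamma_t(S),\qquad\sigma_t=\Gamma_t(S+a+b)-\Gamma_t(S+a)-\Gamma_t(S+b)+\Gamma_t(S).$$
Adding a point increases $\Gamma_t$ by an amount in $[0,1]$. Applying (3) to maximizers for $S+a$ and $S+b$ shows that $\sigma_t\ge0$. Thus
$$\gamma_t(a)\ge0,\qquad 0\le\sigma_t\le1-\gamma_t(a),\tag{4}$$
and likewise for $b$. For $t\ge1$ these quantities are integers.

**Lemma 4 (Chain property).** *If $t\ge1$ and $\sigma_t=1$, then $\gamma_s(a),\gamma_s(b)\ge1-2\eta$ for every $s<t$.*

*Proof.* Let $J$ maximize $F_t(\cdot,S+a+b)$. By (4), $\Gamma_t(S+a+b)=\Gamma_t(S+b)+1$. It follows that $a\in\cup J$ and that $J$ also maximizes $F_t(\cdot,S+b)$. Let $J'$ maximize $F_s(\cdot,S)$. We claim that
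$$F_s(J\cup J',S)\ge F_s(J',S)-2\eta .$$
This is trivial if $J\subseteq J'$. Otherwise, using $c_s-c_t\ge1-2\eta$,
$$\begin{aligned}F_s(J\cup J',S)-F_s(J',S)&=(c_s-c_t)|J\setminus J'|+F_t(J\cup J',S)-F_t(J',S)\\&\ge(1-2\eta)+F_t(J\cup J',S+b)-F_t(J',S+b)-1\\&\ge-2\eta+F_t(J,S+b)-F_t(J\cap J',S+b)\\&\ge-2\eta .\end{aligned}$$
The third line is (3), and the last is the optimality of $J$. Since $a\in\cup J$,
$$\Gamma_s(S+a)\ge F_s(J\cup J',S)+1\ge\Gamma_s(S)+1-2\eta .$$
The argument for $b$ is symmetric. □

### B.4 The submodular function

Put $\rho_t=(c-t)/(c-t+1)$ for $0\le t\le c$, so that $\rho_0=\rho$. For $t\le c-1$ put $\theta_t=\rho_{t+1}/\rho_t=1-(c-t)^{-2}$. With the convention $0^0=1$, define
$$D(S)=D_0(|S|)\prod_{t=0}^{c-1}\theta_t^{\,\Gamma_t(S)},\qquad|S|\le K.$$
This function is nonincreasing and takes values in $[0,B]$.

**Lemma 5.** *For $|S|\le K-2$ and distinct $a,b\notin S$,*
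$$D(S)-D(S+a)-D(S+b)+D(S+a+b)\ge-3\eta B.$$

*Proof.* If $|S|\le k-2$, all counters vanish on the four sets and $D_0$ is linear there. The expression is then zero.

Otherwise it equals $D(S)\,\Phi(x,y,w)$, where $\Phi(x,y,w)=1-x-y+xyw$ and
$$x=\rho\prod_t\theta_t^{\gamma_t(a)},\qquad y=\rho\prod_t\theta_t^{\gamma_t(b)},\qquad w=\prod_t\theta_t^{\sigma_t}.$$
On $[0,1]^3$, the function $\Phi$ is nonincreasing in $x$ and $y$, nondecreasing in $w$, and $1$-Lipschitz in each variable. For every $t\le c-1$,
$$\Phi(\rho_t,\rho_t,\theta_t)=1-2\rho_t+\rho_t\rho_{t+1}=0.$$

Suppose first that $\sigma_t=0$ for all $t\ge1$. Then $x,y\le\rho_0$ and $w\ge\theta_0$, so $\Phi(x,y,w)\ge0$.

Otherwise let $t\ge1$ be the largest index with $\sigma_t=1$. Then $c\ge2$, so $\theta_0\ge\frac34$ and $\theta_0^{2\eta}\ge1-\eta$. Lemma 4, integrality and (4) give $\gamma_s(a)=\gamma_s(b)=1$ and $\sigma_s=0$ for $1\le s<t$. They also give $\gamma_0(a),\gamma_0(b)\ge1-2\eta$ and $\sigma_0\le2\eta$.

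Hence $x\theta_0^{2\eta}\le\rho\theta_0\cdots\theta_{t-1}=\rho_t$, which implies $x\le\rho_t+\eta$. The same holds for $y$. Finally, $w\ge\theta_t\theta_0^{2\eta}\ge\theta_t-\eta$. So $\Phi(x,y,w)\ge-3\eta$. □

*Proof of Theorem 3 for the submodular class.* For $|S|\le K$ put
$$\tilde f(S)=1-\frac{D(S)}B+\varepsilon\big(1-2^{-|S|}\big),\qquad f(S)=\min\{1,\tilde f(S)\}.$$
Put $f(S)=1$ for $|S|>K$. Then $f$ is monotone and $f(\varnothing)=0$. By the choice of $K$, $f(S)=1$ whenever $|S|\ge K-1$.

To prove submodularity, it suffices to show $f(S)+f(S+a+b)\le f(S+a)+f(S+b)$ for distinct $a,b\notin S$. If $|S|\ge K-1$, all four values are $1$. If $|S|\le K-2$, the second difference of $-D/B$ is at most $3\eta$ by Lemma 5. The second difference of the last term of $\tilde f$ is $-\varepsilon2^{-|S|-2}\le-3\eta$. So $\tilde f$ is monotone and submodular on these four sets, and truncation at $1$ preserves both properties.

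For $T\in\mathcal H$, the family $\{T\}$ shows that $\Gamma_{c-1}(T)\ge c_{c-1}>0$. Since $\theta_{c-1}=0$, we get $D(T)=0$ and $f(T)=1$. Item 3 of Lemma 3 gives $H\ge1-\varepsilon$.

If $S$ is free and $|S|\le B$, then $0\le\Gamma_t(S)\le\Gamma_0(S)=0$ for all $t$. So $f(S)\le1-D_0(B)/B+\varepsilon=\omega_{B,k}+\varepsilon$. Item 2 of Lemma 3 gives $\Lambda\le\omega_{B,k}+2\varepsilon$. □

## C PROOF THAT PLAIN RANKING FAILS

Let $h=2$ in the two-hop case and $h=B$ in the submodular case. Choose disjoint sets $C_1,\dots,C_h\subseteq[n]$ of size $B$. An *outcome* is a tuple of nonempty sets $A_a\subseteq C_a$. Its value function is the two-hop function of $(A_1,A_2)$ in the first case. In the second case it is the fraction of the $A_a$ that a set meets, which is submodular. There are finitely many outcomes.

**A continuous family of laws.** Let $\Delta$ be the product of the probability simplices on $C_1,\dots,C_h$. For $s\in\Delta$, define a law $p(s)$ by drawing $\xi$ uniformly from $(0,1)$ and setting
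$$A_a=\Big\{i\in C_a:\ s_i>\xi\max_{j\in C_a}s_j\Big\}.$$
The probability of each outcome is the length of a possibly empty interval with endpoints continuous in $s$. So $p(s)$ is continuous. A maximizer of $s$ on $C_a$ always belongs to $A_a$, so $\mathrm{OPT}(p(s))=1$.

**A fixed point.** For $\varepsilon>0$, let $u(s)$ minimize $L_{p(s)}(u)+\varepsilon\|u\|^2$ over $U$. This minimizer exists, is unique and is bounded uniformly in $s$. The objective is jointly continuous, so $u(s)$ is continuous.

Consider the map $s\mapsto\mathrm{Proj}_\Delta(s-u(s))$, with $u(s)$ restricted to $\bigcup_aC_a$. By Brouwer's theorem it has a fixed point $s_\varepsilon$. Write $p_\varepsilon=p(s_\varepsilon)$ and $u_\varepsilon=u(s_\varepsilon)$. The projection inequality gives $\langle u_\varepsilon,s-s_\varepsilon\rangle\ge0$ for all $s\in\Delta$. So within each $C_a$, the vector $s_\varepsilon$ is supported on items of minimum score. Under $p_\varepsilon$, every $A_a$ consists of such items.

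**A perturbation.** Let $C_{a^*}$ be a group whose minimum score is largest. Put
$$u'_\varepsilon=(1-\tau)u_\varepsilon+\frac\tau B\,1_{C_{a^*}}\in U,$$
with $0<\tau<1$ small enough that $L_{p_\varepsilon}(u'_\varepsilon)\le L_{p_\varepsilon}(u_\varepsilon)+\varepsilon$. All $B$ items of $C_{a^*}$ now strictly outrank every item of $A_a$ for $a\ne a^*$. The decoded set meets none of those $A_a$. Its value under $p_\varepsilon$ is $0$ in the two-hop case and at most $1/B$ in the submodular case.

**The limit.** Let $\varepsilon\to0$ along a sequence with $p_\varepsilon\to p$. Then $\mathrm{OPT}(p)=1$, and $p\le(1+o(1))p_\varepsilon$ on every outcome. Since the loss is nonnegative, for each fixed $v\in U$,
$$L_p(u'_\varepsilon)\le(1+o(1))\big(L_{p_\varepsilon}(v)+\varepsilon\|v\|^2+\varepsilon\big)\longrightarrow L_p(v).$$
So $u'_\varepsilon$ is a minimizing sequence for $p$. Its decoded values under $p$ and $p_\varepsilon$ differ by $o(1)$. This proves Theorem 5. □
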